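# LARGE-TIME ASYMPTOTICS OF CLASS COLLAPSE IN DEEP LEARNING

Claude

*Autonomous unpublished manuscript*

**Abstract.** In classification all samples of a class share one label, whereas the flow of a neural ODE is injective. The target of the learning problem with a tracking term is then unreachable, and turnpike theorems based on reachability do not apply. We determine how the optimal cost grows with the time horizon $T$ and the number $N$ of samples per class.

For ReLU and leaky ReLU networks with positive labels lying in a hyperplane, the cost is of order $\log^*\min\{N,T\}$, where $\log^*$ counts how many logarithms bring a number down to $1$. For two classes we identify the sharp constant. Optimal trajectories leave the target and return to it a comparable number of times. For $\tanh$ networks whose activated labels lie in a hyperplane, the cost is instead bounded uniformly in $N$ and $T$. If the activated labels lie in no hyperplane, it is of order $\log T$ for all three activations.

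**Keywords.** Deep learning, Neural ODEs, Optimal control, Turnpike property, Neural collapse.

## 1. Introduction

A residual network with many layers is commonly modelled by the neural ODE

$$\dot x(t)=w(t)\sigma(x(t))+b(t),\qquad x(t)\in\mathbb R^d,\quad t\in(0,T). \tag{1.1}$$

The activation $\sigma$ acts componentwise, the control $u=[w,b]\in\mathbb R^{d\times(d+1)}$ is common to all samples, and $T$ represents the depth. In [Esteve et al., 2020], such a network is trained by penalizing the distance to a target at every time. Theorem 4.1 and Corollary 4.1 of that paper show that optimal trajectories approach the target exponentially, provided that it is reachable and satisfies a local controllability estimate. The proof starts from a bound on the optimal cost that is independent of $T$.

The natural target in classification sends a whole class to one point, and this is the target used in Figure 3 of that paper. It is never reachable. Indeed, by Grönwall's inequality, shrinking a class by a factor $\varepsilon$ requires $\int|w|\,dt\ge\log(1/\varepsilon)$. On the other hand, slow motion near the target is cheap, so an unlimited amount of contraction might still have a finite price. We therefore ask:

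*What does it cost to collapse each class onto its label as the depth and the sample size grow, and does a turnpike remain?*

### 1.1. Our contributions

Let $V_N(T)$ be the optimal cost for $N$ random samples from each of $K$ classes, with labels $y_1,\dots,y_K\in\mathbb R^d$. We call the labels *flat* if $\sigma(y_1),\dots,\sigma(y_K)$ lie in an affine hyperplane. This always holds when $K\le d$. Under the assumptions of Section 2, the growth of $V_N(T)$ is as follows.

| | flat labels | labels not flat |
|---|---|---|
| ReLU, leaky ReLU (positive labels) | $\log^*\min\{N,T\}$ | $\log T$ |
| $\tanh$ | bounded | $\log T$ |

1. Theorem 3.1, our main result, proves the $\log^*$ law and gives the sharp constant for two classes.
2. Theorem 3.2 shows that, in this regime, the training error of every optimal trajectory rises back to a fixed level about $\log^*\min\{N,T\}$ times. The time spent away from the target has the same order.
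3. Theorems 4.1 and 4.2 give the other entries. In particular, for $\tanh$ with flat labels, the time spent away from the target is bounded independently of both $N$ and $T$.

### 1.2. Bibliographical overview

The closest results are the turnpike theorems of [Esteve et al., 2020], developed further in [Esteve-Yagüe et al., 2022] and surveyed in [Geshkovski and Zuazua, 2022]. They concern a fixed dataset and a reachable target. Discrete-time results appear in [Faulwasser et al., 2021], [Püttschneider and Faulwasser, 2024] and [Püttschneider et al., 2026]. These rest on reachability or loss-decay hypotheses whose constants depend on the dataset. Turnpike estimates that survive the mean-field limit are proved in [Herty and Zhou, 2024], in a setting where each particle has its own control.

Sending whole regions into small balls is called simultaneous cell controllability in [Álvarez-López et al., 2026]. It is achieved there with a width that grows as the radius shrinks. Here the width is fixed, and we find the optimal cost as the radius tends to zero. The vanishing of within-class variability in trained networks was documented in [Papyan et al., 2020]. That quadratic running costs can behave poorly for nonholonomic systems is known from [Müller and Worthmann, 2017].

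We borrow three tools: interpolation by coordinate shears, as in [Ruiz-Balet and Zuazua, 2023] and [Li et al., 2023]; the classical Maupertuis–Jacobi change of time; and the orbit and ball-box theorems of geometric control.

### 1.3. Outline

Section 2 sets up the problem. Section 3 treats rectifiers with flat labels, and Section 4 treats the remaining cases. Section 5 lists open questions.

**Notation.** We write $|\cdot|$ for the Euclidean and Frobenius norms, $\mathbf e_1,\dots,\mathbf e_d$ for the canonical basis, and $O=(0,\infty)^d$. Balls are closed. We set

$$\log^*X=\min\{n\ge0:\exp^{\circ n}(1)\ge X\}.$$

The constants $c,C>0$, including those implicit in $\asymp$, may depend on $d,\sigma$, the weights in the cost, the labels and the class distributions. They never depend on $N$, $T$ or the sample.

## 2. A roadmap to tracking with repeated labels

### 2.1. The learning problem

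Let $\Phi_t$ denote the flow of (1.1). A *flow map* is the final map $\Phi_t$ of some integrable control. Flow maps form a group, since controls can be concatenated, and run backwards with the opposite sign.

**Assumption 1.** We have $d\ge2$ and $K\ge2$, and the labels $y_k$ are distinct. Either $\sigma=\tanh$, or $\sigma$ is a rectifier $\sigma(r)=\max\{r,ar\}$ with $0\le a<1$. In the second case all labels lie in $O$.

**Assumption 2.** The class distributions $\mu_1,\dots,\mu_K$ are compactly supported probability measures with bounded densities. There is a flow map one of whose coordinates, say the first, sends their supports into pairwise disjoint compact intervals.

The last condition only asks that some network separates the classes.

Draw an infinite sequence of independent samples from each $\mu_k$, and let $\mu_k^N$ be the empirical measure of the first $N\ge2$. We allow $N=\infty$, with $\mu_k^\infty=\mu_k$. For fixed $\alpha,\beta>0$, set

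$$E(t)^2=\frac1K\sum_{k=1}^K\int|\Phi_t(x)-y_k|^2\,d\mu_k^N(x),\qquad V_N(T)=\min_{u\in L^2}\int_0^T\Big(\frac\alpha2|u|^2+\frac\beta2E^2\Big)dt .$$

This is the functional (4.7) of [Esteve et al., 2020], with the tracking term averaged over the samples. Minimizers exist by the direct method, as in Proposition 2.1 there. All statements hold almost surely, and the threshold implied by "large" may depend on the sample.

### 2.2. Effort and length

We define the *effort* and the *length* of a control by

$$s(t)=\int_0^t|u|\,dt',\qquad \Lambda=\int|u|\,E\,dt .$$

Both are invariant under changes of time. Since $\sigma$ is $1$-Lipschitz and $\sigma(0)=0$,

$$e^{-s(t)}|x-x'|\le|\Phi_t(x)-\Phi_t(x')|\le e^{s(t)}|x-x'|,\qquad |\dot x|\le|u|(1+|x|). \tag{2.1}$$

In particular, a control of bounded effort acting on points in a bounded set has bounded length.

**Lemma 2.1.** *Every optimal control satisfies*

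$$\sqrt{\alpha\beta}\,\Lambda\le V_N(T),\qquad \min_{[0,T]}E^2\le\frac{2V_N(T)}{\beta T}. \tag{2.2}$$

*Conversely, if some integrable control has length $\Lambda$ and final error at most $\varepsilon$, then for every $T$,*

$$V_N(T)\le\sqrt{\alpha\beta}\,\Lambda+\tfrac\beta2T\varepsilon^2. \tag{2.3}$$

*Proof.* The running cost dominates both $\sqrt{\alpha\beta}\,|u|E$ and $\frac\beta2E^2$, which gives (2.2). For (2.3), note that $E>0$ by injectivity. Reparametrize the control so that $\sqrt\alpha\,|u|=\sqrt\beta\,E$, which makes its cost $\sqrt{\alpha\beta}\,\Lambda$. Then truncate it at time $T$, or extend it by zero. ∎

### 2.3. Shears

Let $\mathcal F$ be the space of finite sums $f(r)=c_0+\sum_{l\ge1}c_l\sigma(r+b_l)$. For $i\ne j$, the *shear*

$$x\mapsto x+f(x_j)\mathbf e_i\quad\text{is a flow map of effort at most}\quad 4\max_l|b_l|+\sum_{l\ge0}|c_l|. \tag{2.4}$$

To see this, order the $b_l$ and translate $x_j$ successively to $x_j+b_1,\ x_j+b_2,\dots$ At the $l$-th stop, run the field $c_l\sigma(x_j)\mathbf e_i$ for unit time. Finally translate back and add $c_0\mathbf e_i$.

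For a rectifier and $|r|,|t|\le B$, we have

$$(1-a)(r-t)_+=\sigma(r-t)-a\sigma(r+B)+a(B+t). \tag{2.5}$$

So on any compact interval $\mathcal F$ contains all continuous piecewise affine functions.

For $\tanh$, the space $\mathcal F$ is dense in $C^1$ of any compact interval. Indeed, a compactly supported measure annihilating all translates of $\tanh'$ has an entire Fourier transform that vanishes near $0$, so the measure is zero.

In both cases we can therefore prescribe the values and slopes of $f\in\mathcal F$ at finitely many points. For rectifiers we can also take $f$ affine near those points.

**Lemma 2.2.** *Let $(z_k)$ and $(z_k')$ be two $K$-tuples of distinct points, and let $A_1,\dots,A_K\in SL(d)$. There is a flow map $\Phi$, smooth near each $z_k$, with $\Phi(z_k)=z_k'$ and $D\Phi(z_k)=A_k$. For rectifiers, $\Phi$ can be taken affine near each $z_k$.*

*Proof.* Call a tuple *generic* if, for each $j$, its $j$-th coordinates are pairwise distinct. We first use shears with zero slope at the current points, so that all Jacobians are the identity.

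Adding $\sum_{j\ge2}f_j(x_j)$ to $x_1$ separates the first coordinates for almost every choice of the prescribed values. Shears depending on $x_1$ then make the tuple generic. One generic tuple is sent to another by setting $x_2,\dots,x_d$ with shears depending on $x_1$, and then setting $x_1$ with a shear depending on $x_2$. Hence $(z_k)$ can be sent to $(z_k')$ through a generic tuple.

At that tuple, shears with zero values fix the points and have Jacobians $I+t_k\mathbf e_i\mathbf e_j^\top$ with arbitrary $t_1,\dots,t_K$. These generate $SL(d)^K$. ∎

We say that a state has *radius* $\delta$ if every point of class $k$ lies within $\delta$ of $y_k$, for every $k$.

**Lemma 2.3.** *For every $\delta>0$, some flow map sends each $\operatorname{supp}\mu_k$ into $B(y_k,\delta)$.*

*Proof.* The field

$$(\sigma(1)-\sigma(x_j))\,\mathbf e_j \tag{2.6}$$

drives $x_j$ to $1$, uniformly on compact sets. Apply the map of Assumption 2, then run (2.6) for a long time for each $j\ge2$. Next apply a shear $x+f(x_1)\mathbf e_2$ with $f$ close to $k$ on the $k$-th interval, and run (2.6) for $j=1$.

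Class $k$ is now as close as we wish to $z_k=(1,\dots,1)+k\mathbf e_2$. Conclude with a fixed flow map sending each $z_k$ to $y_k$. ∎

## 3. Asymptotics with rectifiers

In this section $\sigma$ is a rectifier and the labels are flat. Thus there is a unit vector $n$ with $n\cdot(y_k-y_1)=0$ for all $k$. Fix $\rho>0$ such that $B(y_k,\rho)\subset O$ for all $k$.

The sharp constant comes from a problem with only two samples. For a pair $z=(z_1,z_2)$, let

$$E_2(z)^2=\tfrac12|z_1-y_1|^2+\tfrac12|z_2-y_2|^2,$$

and define

$$D=\inf\int_0^1|u|\,E_2(z)\,dt. \tag{3.1}$$

The infimum is over controls for which the trajectories $z_k(t)=\Phi_t(y_k)$ satisfy $z_1(1)\in\partial O$ or $z_2(1)\in\partial O$. So $D$ is the length needed to carry one of the two labels to a kink of the activation. It is finite, as translations show. It is positive because $|\frac d{dt}E_2|\le C|u|$ near the labels.

**Theorem 3.1.** *When $\min\{N,T\}$ is large,*

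$$V_N(T)\asymp\log^*\min\{N,T\}.$$

*If $K=2$, then*

$$\frac{V_N(T)}{\log^*\min\{N,T\}}\longrightarrow2\sqrt{\alpha\beta}\,D\qquad\text{as }\min\{N,T\}\to\infty .$$

**Theorem 3.2.** *There is $\varepsilon_*>0$ with the following property. Let $0<\varepsilon\le\varepsilon_*$, and let $\min\{N,T\}$ be large. For every optimal control, both of the following are of order $\log^*\min\{N,T\}$, with constants that may depend on $\varepsilon$:*

- *the measure of $\{t\in[0,T]:E(t)\ge\varepsilon\}$;*
- *the number of upcrossings of $E$ from $\varepsilon/2$ to $\varepsilon$.*

**Discussion.** Theorem 3.2 excludes every estimate $E(t)\le g(t)+g(T-t)$, with $g$ vanishing at infinity, that is uniform in $N$ and $T$. The failure is extremely mild, since $\log^*X\le4$ for $X\le10^{10^6}$. For practical purposes the upper bound matters most: the cost of collapsing the classes is almost independent of the amount of data.

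An optimal trajectory satisfies $E(T)=\min E$, since otherwise it would be better to stop at the minimum. Hence (2.2) gives

$$E(T)^2\le C\,\frac{\log^*\min\{N,T\}}{T}.$$

For $N=\infty$ the power of $T$ is optimal. Extension by zero gives $V_\infty(2T)-V_\infty(T)\le\frac\beta2TE(T)^2$, so any better power would make $V_\infty$ bounded.

**Idea of proof.** Inside $O$ the dynamics is affine. The network can flatten classes of radius $\delta$ along $n$ without moving the labels, and flattening by a factor $e^{-R}$ has length about $R\delta$. It cannot shrink the classes along $y_2-y_1$ in this way. For that it must visit a kink and reorient the classes relative to the labels, which has a fixed price. A bounded length thus takes the radius from $\delta$ to roughly $e^{-1/\delta}$.

Conversely, a class on which effort $s$ has been spent has thickness at least $e^{-Cs}$. No affine map makes the error much smaller than this thickness. So every further exponential gain requires a new visit.

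A finite sample can also be flattened exactly, point by point. This becomes affordable after about $\log^*N$ visits.

### 3.1. The upper bound

For a point $x$ of class $k$, write $\xi=x-y_k$. Suppose that a matrix $W$ satisfies $W(y_k-y_1)=0$ for all $k$. Then the control $[W,-Wy_1]$ has norm at most $C|W|$ and induces

$$\dot\xi=W\xi\qquad\text{as long as }|\xi|\le\rho. \tag{3.2}$$

**Proposition 3.1.** *There are $\Gamma,C,\delta_0>0$ with the following property. For each $\delta\le\delta_0$, one control of effort at most $C\delta^{-1/2}$ takes every state of radius $\delta$ to a state of radius $\exp(-\delta^{-1/2})$, with length at most $\Gamma$.*

*If $K=2$, any $\Gamma>2D$ is possible, with $C$ and $\delta_0$ depending on $\Gamma$.*

*Proof.* Put $R=\delta^{-1/2}$.

*Part 1: any number of classes.* Let $A\in SO(d)$ permute cyclically, up to signs, an orthonormal basis containing $n$. Lemma 2.2 gives a fixed flow map with $\Psi(y_k+\xi)=y_k+A\xi$ for all $k$ and all small $\xi$.

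Run (3.2) with $W=-nn^\top$ for time $R$, and then apply $\Psi$. After $d$ such rounds, every basis direction has been contracted once, so $\xi$ has become $e^{-R}A^d\xi$. The effort is at most $CR$, and the length is at most $C+CR\delta\le C$.

*Part 2: an efficient loop for two classes.* Let $v=y_2-y_1$. We construct a flow map $\Psi$ such that

$$\Psi(y_k+\xi)=y_k+A\xi\quad(k=1,2,\ \xi\text{ small}),\qquad A\text{ is invertible},\qquad Av\notin\mathbb Rv. \tag{3.3}$$

Its *two-point length*, meaning $\int|u|E_2$ along the trajectories of $y_1$ and $y_2$, will exceed $2D$ by as little as we wish.

Fix $\varepsilon>0$ and a control in (3.1) of cost less than $D+\varepsilon$. Let $\theta>0$ be small. Stop this control shortly before either trajectory first meets $\partial O$, so that some coordinate of one point, say the $j$-th, is below $\theta$. If the two points have equal $j$-th coordinates, they differ in another coordinate $l$, and we run $\sigma(x_l)\mathbf e_j$ for a very short time.

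After exchanging the classes if necessary, we have a flow map $G$ of two-point length less than $D+\varepsilon$, for which $z_k=G(y_k)$ satisfy

$$0<z_{1,j}<\min\{z_{2,j},\theta\}.$$

Both trajectories have stayed in $O$. Near $y_1$ and $y_2$, the map $G$ therefore agrees with a single invertible affine map, whose linear part we call $B$.

Choose $z_{1,j}<\theta_1<\theta_2<\min\{z_{2,j},\theta\}$, an index $i\ne j$ and a small $h>0$. Let $S$ be the shear (2.4) with

$$f(r)=h\,\frac{\sigma(r-\theta_1)-\sigma(r-\theta_2)-a(\theta_2-\theta_1)}{(1-a)(\theta_2-\theta_1)} .$$

It is the identity near $z_1$ and the translation by $h\mathbf e_i$ near $z_2$. Its effort is at most $4\theta+o(1)$ as $h\to0$.

Consequently $G^{-1}SG$ is the identity near $y_1$ and the translation by $q=hB^{-1}\mathbf e_i$ near $y_2$. Since $(Bv)_j\ne0$, the vectors $q$ and $v$ are independent. Choose $\ell$, independent of $h$, with $\ell\cdot v=1$ and $\ell\cdot q=0$. Run the field that equals $-q\,\ell\cdot(x-y_1)$ in $O$ for unit time. This has effort $O(h)$, fixes $y_1$ and sends $y_2+q$ to $y_2$.

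The composition $\Psi$ satisfies (3.3) with $A=I-q\ell^\top$. As $h\to0$, its two-point length is at most $2(D+\varepsilon)+C\theta+o(1)$, where $C$ is independent of $\theta$. Choose $\varepsilon$, $\theta$ and $h$, in this order, to make it less than $\Gamma$.

*Part 3: one loop suffices.* Since $A^{-1}v\notin\mathbb Rv$, there is a unit vector $n'\perp v$ with $n'\cdot A^{-1}v\ne0$. Put

$$m=A^{-\top}n',\qquad P=I-\frac{vm^\top}{m\cdot v}.$$

Then $P$ is a projection with $Pv=0$.

Run (3.2) with $W=-n'n'^\top$ for time $R$, and apply $\Psi$. Now $|\xi|\le C\delta$ and $|m\cdot\xi|\le\delta e^{-R}$. Next run (3.2) with $W=-P$ for time $R$. The deviation becomes $(I-P)\xi+e^{-R}P\xi$, whose norm is at most $C\delta e^{-R}\le e^{-R}$.

During the two contractions $E\le C\delta$. During $\Psi$, the error $E$ exceeds the two-point error by at most $C\delta$, by (2.1). The total length is therefore at most the two-point length of $\Psi$ plus $C\delta^{1/2}$. This is at most $\Gamma$ for small $\delta$. ∎

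Fix a positively oriented orthonormal basis $\tau_1,\dots,\tau_d$ with $\tau_d=n$.

**Proposition 3.2.** *Fix $p\ge1$. Let $\delta$ be small and $N\le1/\delta$. Suppose that the state has radius $\delta$ and that, within each class, the numbers $\tau_1\cdot\xi$ are pairwise at distance at least $\delta^p$. Then the radius can be made arbitrarily small with length at most $C(p)$.*

*Proof.* Let $Q\tau_j=\mathbf e_j$ for all $j$. By Lemma 2.2, fix a flow map with $\Theta(y_k+\xi)=k\mathbf e_1+Q\xi$ for small $\xi$. After $\Theta$, the first coordinates of all $KN$ samples are $\delta^p$-separated.

Prescribe at these coordinates arbitrary values of size at most $2\delta^{p+1}$. Their piecewise affine interpolant $f$ has slopes at most $4\delta$, so its slope jumps sum to at most $8KN\delta\le8K$ in absolute value. By (2.4) and (2.5), the shear $x+f(x_1)\mathbf e_d$ has bounded effort.

Conjugating this shear by $\Theta$, we can change each sample's component $n\cdot\xi$ by any amount up to $2\delta^{p+1}$. This has bounded length and leaves the other components unchanged.

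For $j=d-1,\dots,1$, in this order, perform four steps.

1. Contract $n\cdot\xi$ by the factor $\delta^p$, using (3.2) with $W=-nn^\top$.
2. Set $n\cdot\xi$ equal to $\delta^p\,\tau_j\cdot\xi$ for every sample, by the operation just described.
3. Expand $n\cdot\xi$ by the factor $\delta^{-p}$, using $W=nn^\top$.
4. Run (3.2) with $W=-\tau_jn^\top$ for unit time. This makes $\tau_j\cdot\xi=0$.

The component $\tau_1\cdot\xi$ changes only in the very last step, so step 2 is always available. Outside step 2, all components of $\xi$ have size at most $\delta$. Each round thus has length at most $C+Cp\,\delta\log(1/\delta)$.

At the end every deviation is parallel to $n$. Running $W=-nn^\top$ then gives radius $\delta e^{-t}$ at time $t$, with total length at most $C\delta$. ∎

*Proof of the upper bounds in Theorem 3.1.* Use Lemma 2.3 to reach a small fixed radius $\delta_0$, and then iterate Proposition 3.1. After $j$ iterations, the length is at most $C+\Gamma j$ and the radius is $\delta_j=R_j^{-2}$, where $R_{j+1}=e^{R_j/2}$.

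For $R_0$ large we have $R_{j+1}/4\ge e^{R_j/4}$. Hence

$$\delta_j\le X^{-2}\qquad\text{for } j=\log^*X .$$

Taking $X=T$ in (2.3) gives $V_N(T)\le\sqrt{\alpha\beta}\,\Gamma\log^*T+C$.

Now let $N<\infty$, and stop at $j=\log^*N$, so that $\delta:=\delta_j\le N^{-2}$. The flow map $\Phi$ built so far does not depend on the sample. Its effort satisfies

$$S\le C+C\sum_{i<j}R_i\le CR_{j-1}=C\log(1/\delta).$$

Choose $p$, independent of $N$, such that $e^{dS}\delta^p\le\delta^2$. By (2.1), the image of $\mu_k$ under $\Phi$ has density at most $Ce^{dS}$, and it is supported in $B(y_k,1)$. So a given pair of samples violates the separation hypothesis of Proposition 3.2 with probability at most $Ce^{dS}\delta^p\le CN^{-4}$.

By a union bound and the Borel–Cantelli lemma, that hypothesis holds for all large $N$. Proposition 3.2 and (2.3) then give $V_N(T)\le\sqrt{\alpha\beta}\,\Gamma\log^*N+C$ for all $T$. When $K=2$, let $\Gamma$ decrease to $2D$ along a sequence. ∎

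### 3.2. The lower bound

We first show that limited effort cannot flatten a class. Set $c_d=1/(8d(d+1))$.

**Lemma 3.1.** *Let $N$ be large. Let $\Phi$ be any flow map of effort $S\le c_d\log N$, and let $\Sigma$ be the intersection of $B(y_1,1)$ with any slab of half-width $\varepsilon$. Then*

$$\mu_1^N(\Phi^{-1}\Sigma)\le Ce^{dS}\varepsilon+CN^{-1/(8d)}.$$

*Proof.* For $N=\infty$, this follows from (2.1) and the density bound.

Otherwise, partition $\mathbb R^d$ into cubes of side $h=N^{-1/(4d)}$. At most $CN^{1/4}$ of them meet $\operatorname{supp}\mu_1$. By Hoeffding's inequality and the Borel–Cantelli lemma, for all large $N$ the two masses of each cube differ by at most $N^{-1/3}$. Thus every Borel set $U$ satisfies

$$\mu_1^N(U)\le\mu_1(U^+)+CN^{-1/12},$$

where $U^+$ is the $\sqrt d\,h$-neighborhood of $U$.

For $U=\Phi^{-1}\Sigma$, the set $\Phi(U^+)$ lies within $\sqrt d\,he^S$ of $\Sigma$, and $he^S\le1$. Hence $\mu_1(U^+)\le Ce^{dS}(\varepsilon+he^S)$. Finally, $he^{(d+1)S}\le N^{-1/(8d)}$. ∎

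The next lemma shows that a large improvement of the error forces a visit to a kink.

**Lemma 3.2.** *For every $\eta\in(0,1/4)$ there is $c_\eta\in(0,1)$ such that the following holds for large $N$ and every control. Suppose that $t\le t'$ and*

$$s(t)\le c_d\log N,\qquad E(t)\le c_\eta,\qquad E(t')\le c_\eta e^{-ds(t)}.$$

*Let $z_1,z_2$ be the trajectories of independent points with laws $\mu_1^N,\mu_2^N$. With probability at least $1-2\eta$, both are within $\eta$ of their labels at times $t$ and $t'$, and at least one fails to stay in $O$ during $[t,t']$.*

*Proof.* Put $\lambda=2\sqrt{K/\eta}$ and $v=y_2-y_1$. Require $\lambda c_\eta\le\min\{\eta,|v|/4\}$. At any time $r$, Chebyshev's inequality gives

$$\mu_k^N\{|\Phi_r-y_k|>\lambda E(r)\}\le\eta/4. \tag{3.4}$$

It therefore suffices to prove that, in class $1$ or in class $2$, the points staying in $O$ during $[t,t']$ have mass less than $\eta$.

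Suppose not. By (3.4), each of the two classes contains a set $G_k$ of mass at least $\eta/2$ whose points stay in $O$ and satisfy $|\Phi_r-y_k|\le\lambda E(r)$ for $r=t,t'$. All these points solve the same affine equation on $[t,t']$. Thus

$$\Phi_{t'}=A\Phi_t+b_0\quad\text{on }G_1\cup G_2$$

for one matrix $A$ and one vector $b_0$. Taking $x_k\in G_k$, we find

$$\frac{|v|^2}2\le v\cdot\big(\Phi_{t'}(x_2)-\Phi_{t'}(x_1)\big)\le|A^\top v|\,(|v|+2),$$

so $|A^\top v|\ge c$. On $G_1$ we also have

$$\big|A^\top v\cdot\Phi_t+v\cdot(b_0-y_1)\big|\le|v|\lambda E(t').$$

Hence $\Phi_t(G_1)$ lies in $B(y_1,1)$ and in a slab of half-width $C\lambda E(t')$. Lemma 3.1 yields

$$\eta/2\le C\lambda c_\eta+CN^{-1/(8d)}.$$

This is false for $c_\eta$ small and $N$ large. ∎

*Proof of the lower bounds in Theorem 3.1.* Let $M=\min\{N,T\}$, fix a small $\eta<\rho/2$, and take an optimal control. By the upper bound and (2.2), its length satisfies $\Lambda\le C\log^*M$.

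*Part 1: counting levels.* Define recursively

$$\varepsilon_0=c_\eta,\qquad t_j=\min\{t\in[0,T]:E(t)\le\varepsilon_j\},\qquad\varepsilon_{j+1}=c_\eta e^{-ds(t_j)},$$

as long as these times exist. By induction, $\varepsilon_j$ is nonincreasing and $t_j$ is nondecreasing.

Put $q_j=2d(1+\Lambda)/\varepsilon_j$. Since $E>\varepsilon_j$ on $[0,t_j)$, we have $s(t_j)\le\Lambda/\varepsilon_j\le q_j/(2d)$. Using $q_0\le q_j\le e^{q_j/2}$, we obtain

$$q_{j+1}=q_0e^{ds(t_j)}\le q_0e^{q_j/2}\le e^{q_j}.$$

Let $m=\log^*M-\log^*q_0-3$. Since $q_0\le C(\eta)\log^*M$,

$$m=(1-o(1))\log^*M .$$

For $j\le m$, the recursion gives $q_j\le\log\log M$. In particular $\varepsilon_j\ge1/\log\log M$, which exceeds $\min E$ for large $M$, by (2.2). By induction, $t_0,\dots,t_m$ all exist. Moreover $s(t_j)\le\log\log M\le c_d\log N$. So Lemma 3.2 applies to each interval $I_j=[t_j,t_{j+1}]$ with $j<m$.

*Part 2: the length of one level.* A pair within $\eta$ of $(y_1,y_2)$ can be reached from $(y_1,y_2)$ along straight segments, using the affine field

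$$\dot z_1+(\dot z_2-\dot z_1)\,\frac{(z_2-z_1)\cdot(x-z_1)}{|z_2-z_1|^2}.$$

This path has $\int|u|E_2\le C\eta^2$.

On the event of Lemma 3.2, cut $I_j$ at a time when one trajectory lies on $\partial O$. The first piece, preceded by such a path, is admissible in (3.1). The same holds for the second piece run backwards. On this event, therefore,

$$\int_{I_j}|u|E_2(z)\,dt\ge2D-C\eta^2 .$$

By Jensen's inequality, $\mathbb E\,E_2(z(t))\le\sqrt{K/2}\,E(t)$. Taking expectations and summing over $j<m$ gives

$$\Lambda\ge\sqrt{2/K}\,(1-2\eta)(2D-C\eta^2)\,m .$$

Apply (2.2), let $M\to\infty$, and then let $\eta\to0$. This proves both lower bounds. ∎

### 3.3. Proof of Theorem 3.2

The measure of $\{E\ge\varepsilon\}$ is at most $2V_N(T)/(\beta\varepsilon^2)$. By (2.1), $|\dot E|\le C|u|(1+E)$, so each upcrossing has length at least $c\varepsilon^2$. Theorem 3.1 now gives both upper bounds.

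For the lower bounds, keep one small $\eta$ and the intervals $I_j$ above. On the event of Lemma 3.2, one trajectory crosses the shell $\rho/2\le|x-y_k|\le\rho$, where its speed is at most $C|u|$. Taking expectations and using Chebyshev's inequality, we get

$$c\le\int_{I_j}|u|\sum_{k=1}^2\mu_k^N\{|\Phi_t-y_k|\ge\rho/2\}\,dt\le C\int_{I_j}|u|\min\{E^2,1\}\,dt .$$

So the last integral is at least some $c_1>0$.

By Theorem 3.1, at least half of the intervals satisfy $\int_{I_j}(|u|^2+E^2)\le C_1$. On each of these, the Cauchy–Schwarz inequality gives

$$c_1\le\varepsilon C_1+\big(C_1\operatorname{meas}(I_j\cap\{E\ge\varepsilon\})\big)^{1/2}.$$

Set $\varepsilon_*=\min\{1,c_1/(2C_1)\}$. For $\varepsilon\le\varepsilon_*$, each such interval contains a set of measure at least $c_1^2/(4C_1)$ on which $E\ge\varepsilon$. This proves the first lower bound.

Finally, $s(t_j)\ge c_1j$, so $E(t_j)\le\varepsilon_j\le\varepsilon/2$ for all $j\ge j_0(\varepsilon)$. At least $m/2-j_0(\varepsilon)$ intervals therefore contain an upcrossing. ∎

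## 4. Asymptotics in the remaining regimes

**Theorem 4.1.** *If $\sigma=\tanh$ and the labels are flat, then $V_N(T)\le C$ for all $N$ and $T$. In particular, optimal trajectories satisfy $\operatorname{meas}\{E\ge\varepsilon\}\le C\varepsilon^{-2}$.*

**Theorem 4.2.** *If the labels are not flat, then for every activation in Assumption 1, $V_N(T)\asymp\log T$ when $\min\{N,T\}$ is large.*

**Discussion.** Unlike a rectifier, $\tanh$ is nonlinear arbitrarily close to the labels. A tiny loop produces a tiny reorientation of the classes, and fields vanishing at the labels amplify it cheaply. The fixed price of a visit to the kink disappears. When the labels are not flat, no nonzero field vanishes at all of them, and every halving of the radius has a fixed price.

The proof of Theorem 4.1 does not use densities. It thus covers the activation, the targets $\pm(2,2)$ and the zero-augmented concentric data used in [Esteve et al., 2020]. For those data, shears separate the classes by writing an approximation of $|x|^2$ into the extra coordinate.

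Bounded cost does not bring back exponential decay. By (2.1) and the Cauchy–Schwarz inequality, for a fixed dataset $E(T)$ is at least a positive multiple of $\exp(-\sqrt{2TV_N(T)/\alpha})$.

### 4.1. Proof of Theorem 4.1

We use two classical facts about a real-analytic system that is linear in the control.

- *Orbit theorem* (Nagano–Sussmann; see [Agrachev and Sachkov, 2004, Chapter 5]). Each orbit is a connected immersed submanifold. Its tangent space at any point is spanned by the push-forwards of the system's fields under the group generated by their flows. It also equals the value there of the Lie algebra generated by these fields.
- *Ball-box estimate* (see [Montgomery, 2002, Chapter 2]). If this Lie algebra has full rank at a point, there are $C,\gamma>0$ such that every point at small distance $\eta$ from it is reached by a control of $L^1$ norm at most $C\eta^\gamma$.

**Lemma 4.1.** *Let $\sigma=\tanh$. There is $\gamma>0$ such that, whenever $\eta=\max_k|B_k-I|$ is small, some flow map of effort at most $C\eta^\gamma$ satisfies $\Phi(y_k)=y_k$ and $D\Phi(y_k)=B_k$ for all $k$.*

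*Proof.* Consider the analytic system governing the positions and Jacobians $(z_k,B_k)_{k\le K}$. By Lemma 2.2, the orbit of $(y_k,I)_k$ contains a point $(z_k,I)_k$ with $(z_k)$ generic.

Push the system's fields forward by translations. This shows that the tangent space of the orbit at that point contains

$$\big(f(z_{k,j})\mathbf e_i,\ f'(z_{k,j})\mathbf e_i\mathbf e_j^\top\big)_{k\le K}$$

for all $f\in\mathcal F$ and all $i,j$, including $i=j$. Values and slopes can be prescribed freely, so these vectors span the whole space. The orbit is therefore open, and the Lie algebra has full rank at $(y_k,I)_k$. Apply the ball-box estimate. ∎

*Proof of Theorem 4.1.* By flatness, some function $g(x)=n\cdot\sigma(x)+c_0$ with $n\ne0$ vanishes at all labels. Let $S_\tau$ be the time-$\tau$ flow of $g(x)n$. It has effort at most $C|\tau|$ and keeps the labels at rest.

Put $\lambda_k=n\cdot\nabla g(y_k)$, which is positive because $\sigma'>0$. In a basis consisting of a basis of $\nabla g(y_k)^\perp$ followed by $n$,

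$$DS_\tau(y_k)=\operatorname{diag}(1,\dots,1,e^{\lambda_k\tau}).$$

Let $U_{ij}$ be the matrix units in this basis. For $j<d$,

$$\begin{aligned}
DS_\tau\,(I+te^{-\lambda_k\tau}U_{dj})\,DS_{-\tau}&=I+tU_{dj},\\
DS_{-\tau}\,(I+te^{-\lambda_k\tau}U_{jd})\,DS_{\tau}&=I+tU_{jd}.
\end{aligned}\tag{4.1}$$

The matrices on the right generate $SL(d)$.

Choose $A_k\in SL(d)$ with $A_kDS_{-1}(y_k)=e^{-\lambda_k/d}I$. Write $(A_1,\dots,A_K)$ as a fixed finite product of factors, each equal to one of these generators at one label and to $I$ at the others. For large $\tau$, realize each factor by (4.1) and Lemma 4.1.

Composing with $S_{-1}$, we obtain a flow map $\Psi_\tau$ of effort at most $C\tau$ with

$$\Psi_\tau(y_k)=y_k,\qquad D\Psi_\tau(y_k)=e^{-\lambda_k/d}I.$$

The labels move only during the loops from Lemma 4.1, whose total effort is at most $Ce^{-c\tau}$. Since $\sigma'$ and $\sigma''$ are bounded, Grönwall's inequality bounds the first and second derivatives of all intermediate maps by $e^{C_1\tau}$.

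Given a state of small radius $\delta$, choose $\tau$ such that $e^{C_1\tau}=\delta^{-1/2}$. By Taylor's formula, $\Psi_\tau$ reduces the radius to

$$\max_ke^{-\lambda_k/d}\,\delta+\delta^{3/2}\le\theta\delta$$

for a fixed $\theta<1$. While the labels are at rest we have $E\le\delta^{1/2}$, and during the loops $E\le C$. The length is therefore at most $C\tau\delta^{1/2}+Ce^{-c\tau}\le C\delta^{c}$.

Start with Lemma 2.3 and iterate. The radii decrease geometrically, so the lengths are summable. Conclude by (2.3). ∎

### 4.2. Proof of Theorem 4.2

*Upper bound.* The time-one flow of (2.6) with $j=1$ fixes the points $z_k$ from the proof of Lemma 2.3. Its Jacobian determinant there is $e^{-\sigma'(1)}<1$. Composing it on both sides with maps from Lemma 2.2, we get a flow map $\Psi$ with

$$\Psi(y_k)=y_k,\qquad D\Psi(y_k)=e^{-\sigma'(1)/d}I.$$

This map reduces every small radius by a fixed factor, with bounded length. Apply Lemma 2.3, iterate $\Psi$ about $C\log T$ times to reach radius $T^{-1/2}$, and use (2.3).

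*Lower bound.* Let $z=(z_1,\dots,z_K)$ and $z'\ne z_1$ be trajectories of (1.1). Put

$$\xi=z_1-z',\qquad r=|z'-y_1|+\sum_k|z_k-y_k|.$$

We claim that

$$\log\frac{|\xi(0)|}{|\xi(t)|}\le C+C\int_0^t|u|\,r\,dt'. \tag{4.2}$$

Since the labels are not flat, the linear map $[w,b]\mapsto(w\sigma(y_k)+b)_k$ is injective. So there is a linear map $L:\mathbb R^{dK}\to\mathbb R^{d\times d}$ with

$$L\big((w\sigma(y_k)+b)_k\big)=w\Delta,\qquad\Delta=\operatorname{diag}\sigma'(y_1).$$

Choose a smooth, compactly supported, matrix-valued function $F$ with $|F|\le1/2$ that equals $L(z-y)$ near $y=(y_k)_k$. The vector $\zeta=(I-F(z))\xi$ satisfies $\frac12|\xi|\le|\zeta|\le\frac32|\xi|$ and

$$\dot\zeta=\dot\xi-F(z)\dot\xi-\Big(\frac d{dt}F(z)\Big)\xi .$$

At all times, $|\dot\zeta|\le C|u||\xi|$. When $r$ is below a small fixed constant, the smoothness of $\sigma$ near the labels gives

$$\dot\xi=w\Delta\xi+O(r|u||\xi|),\qquad \frac d{dt}F(z)=w\Delta+O(r|u|),\qquad F(z)=O(r).$$

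The leading terms in $\dot\zeta$ then cancel. Thus $|\dot\zeta|\le Cr|u||\zeta|$ for all values of $r$, and (4.2) follows.

Now take an optimal control, and let $t_*$ minimize $E$. Draw the initial points independently, $z_k(0)$ from $\mu_k^N$ and $z'(0)$ from $\mu_1^N$. Then $\mathbb E\,r(t)\le CE(t)$. Since $\mu_1^N$ converges weakly to a measure without atoms, $|\xi(0)|\ge c$ with probability at least $1/2$ when $N$ is large.

By Markov's inequality, some choice of initial points satisfies all of

$$|\xi(0)|\ge c,\qquad\int_0^T|u|\,r\,dt\le C\Lambda,\qquad|\xi(t_*)|\le r(t_*)\le CE(t_*).$$

Combining (4.2) with (2.2) gives

$$\frac12\log\frac{\beta T}{2V_N(T)}\le C+CV_N(T).$$

Hence $V_N(T)\ge c\log T$ for large $T$. ∎

## 5. Concluding remarks and outlook

The price of collapsing classes depends on two things: whether some nonzero field vanishes at all the labels, and how far the labels must travel to meet a nonlinearity. For rectifiers with flat positive labels, such a field exists but the distance is positive. The optimal network then alternates long contractions with short excursions, and their number grows like $\log^*$.

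We leave the following questions open.

1. **More than two classes.** Theorem 3.1 gives the order of growth for all flat label sets, but the sharp constant only for $K=2$. Is there a corresponding finite-dimensional problem for general $K$?
2. **Other labels.** Our rectifier results assume positive labels. Labels in different orthants, or on a kink, may behave differently.
3. **Discrete depth.** The lower bounds use injectivity of the flow, which a discrete residual layer need not have. It is natural to ask whether they persist for invertible residual networks.

## References

[Agrachev and Sachkov, 2004] Agrachev, A. A. and Sachkov, Y. L. (2004). *Control Theory from the Geometric Viewpoint*. Springer.

[Álvarez-López et al., 2026] Álvarez-López, A., Liverani, L., and Zuazua, E. (2026). Constructive interpolation and generalization rates for neural ODEs: a control perspective. arXiv:2606.00469.

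[Esteve et al., 2020] Esteve, C., Geshkovski, B., Pighin, D., and Zuazua, E. (2020). Large-time asymptotics in deep learning. arXiv:2008.02491. Numbering refers to the version of August 2020.

[Esteve-Yagüe et al., 2022] Esteve-Yagüe, C., Geshkovski, B., Pighin, D., and Zuazua, E. (2022). Turnpike in Lipschitz-nonlinear optimal control. *Nonlinearity*, 35. arXiv:2011.11091.

[Faulwasser et al., 2021] Faulwasser, T., Hempel, A.-J., and Streif, S. (2021). On the turnpike to design of deep neural nets: explicit depth bounds. arXiv:2101.03000.

[Geshkovski and Zuazua, 2022] Geshkovski, B. and Zuazua, E. (2022). Turnpike in optimal control of PDEs, ResNets, and beyond. *Acta Numerica*, 31. arXiv:2202.04097.

[Herty and Zhou, 2024] Herty, M. and Zhou, Y. (2024). Exponential turnpike property for particle systems and mean-field limit. arXiv:2406.17127.

[Li et al., 2023] Li, Q., Lin, T., and Shen, Z. (2023). Deep learning via dynamical systems: an approximation perspective. *Journal of the European Mathematical Society*, 25.

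[Montgomery, 2002] Montgomery, R. (2002). *A Tour of Subriemannian Geometries, Their Geodesics and Applications*. American Mathematical Society.

[Müller and Worthmann, 2017] Müller, M. A. and Worthmann, K. (2017). Quadratic costs do not always work in MPC. *Automatica*, 82.

[Papyan et al., 2020] Papyan, V., Han, X. Y., and Donoho, D. L. (2020). Prevalence of neural collapse during the terminal phase of deep learning training. *Proceedings of the National Academy of Sciences*, 117.

[Püttschneider and Faulwasser, 2024] Püttschneider, J. and Faulwasser, T. (2024). On dissipativity of cross-entropy loss in training ResNets. arXiv:2405.19013.

[Püttschneider et al., 2026] Püttschneider, J., Heilig, S., Fischer, A., and Faulwasser, T. (2026). Towards an optimal control foundation of early exits: turnpikes and ResNets. arXiv:2611.05120.

[Ruiz-Balet and Zuazua, 2023] Ruiz-Balet, D. and Zuazua, E. (2023). Neural ODE control for classification, approximation, and transport. *SIAM Review*, 65. arXiv:2104.05278.
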